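# ON THE DECOMPOSITION OF FUNCTIONS WITH FINITE MICHEL–PENOT DERIVATIVE INTO LIPSCHITZ AND DIFFERENTIABLE PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of a function that is Lipschitz near a point and a function that is Gâteaux differentiable at that point has a finite Michel–Penot derivative there. We ask whether every Borel function with finite Michel–Penot derivative at a point is such a sum. The answer is positive in separable Banach spaces, where the Clarke gradient of the Lipschitz part can be made equal to the Michel–Penot subdifferential. It is also positive in all Hilbert spaces and all spaces $L^p(\mu)$ with $1\le p<\infty$. It is negative, even for continuous functions, in every Banach space containing $\ell_\infty$. Consequently, it is positive in a Banach function space over Lebesgue measure exactly when that space is separable.

**Key words.** Michel–Penot subdifferential, Clarke generalized gradient, Gâteaux differentiability, mixed assumptions, Lipschitz liftings

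**AMS subject classifications.** 49J52, 46B26, 46B80, 90C48

## 1. Introduction.

This paper concerns real functions $f$ on a real Banach space $X$ whose Michel–Penot (M-P) derivative

$$f^\diamond(\bar x;v):=\sup_{w\in X}\limsup_{t\downarrow0}\frac{f(\bar x+t(v+w))-f(\bar x+tw)}{t}$$

at a given point $\bar x$ is finite in every direction $v$.

This derivative was introduced in [16, 17]. It is used mostly for Lipschitz functions (see, e.g., [5, 9]), although Michel and Penot considered non-Lipschitz functions from the start. Ye [20], continuing [19], obtained multiplier rules in terms of the M-P subdifferential under a mixed assumption: each function is either differentiable at $\bar x$ or Lipschitz near $\bar x$. These two unrelated hypotheses can be treated together because each makes $f^\diamond(\bar x;\cdot)$ finite and sublinear [20, Proposition 2.1].

Sums of functions of the two kinds have the same property. We ask whether there are any other such functions, that is, whether the mixed assumption generates the whole class on which the M-P derivative is finite. We have not found this question in the literature. The answer depends on the space, as the following summary of Theorems 3.1, 4.1, and 5.2 and Propositions 2.2 and 4.1 shows.

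**THEOREM 1.1** (decomposition theorem). *For a Borel function $f:X\to R$ and $\bar x\in X$, consider the conditions*

(F) *$f^\diamond(\bar x;v)<\infty$ for all $v\in X$;*

(D) *$f=g+d$, where $g$ is Lipschitz near $\bar x$ and $d$ is Gâteaux differentiable at $\bar x$.*

*Condition* (D) *always implies* (F)*. For the converse the following hold.*

(1) *If $X$ is separable, then* (F) *implies* (D)*. One can take $Dd(\bar x)=0$ and choose $g$ so that its Clarke generalized gradient at $\bar x$ is the M-P subdifferential of $f$ at $\bar x$.*

(2) *If $X$ has a commuting, uniformly bounded family of finite rank projections whose ranges have dense union, then* (F) *implies* (D)*. This covers, in any density, Hilbert spaces, spaces with an unconditional basis, and $L^p(\mu)$ for $1\le p<\infty$.*

(3) *If $X$ contains an isomorphic copy of $\ell_\infty$, then some continuous function, locally Lipschitz on $X\setminus\{\bar x\}$, satisfies* (F) *but not* (D)*.*

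Thus the converse fails in $L^\infty[0,1]$, the usual space of controls. Measurability cannot be omitted, even on the real line (Example 3.1). We also determine the optimal Lipschitz constant of $g$ in nonseparable Hilbert spaces, where it exceeds the bound on the M-P derivative by the factor $\sqrt2$. We do not characterize all Banach spaces in which (F) implies (D). In particular, the case of general nonseparable reflexive spaces is left open.

Two lines of earlier work are close to ours. The first is regular variation. For $X=R$, part (1) is a relative of the Karamata representation theorem for extended regularly varying functions [4, Chapter 2], and Lemma 3.1 adapts the proof of the uniform convergence theorem [4, 12].

The second concerns the quotient map $Q:\ell_\infty\to\ell_\infty/c_0$. Aharoni and Lindenstrauss [1] found a Lipschitz right inverse of $Q$ on a nonseparable copy of $c_0(\Gamma)$. Kalton [10] proved that $Q$ has no uniformly continuous right inverse on the unit ball. Part (3) needs a stronger statement, since the mapping that cannot be lifted must be defined on $\ell_\infty$, where $Q$ itself lifts trivially. Theorem 5.1 provides such a mapping, without additional set-theoretic axioms, and contains Kalton's result as a consequence.

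Section 2 collects definitions and elementary facts. Sections 3, 4, and 5 prove the three parts of Theorem 1.1. Section 6 gives applications to function spaces and to optimization problems. In proofs we normalize $\bar x=0$ and $f(0)=0$.

## 2. Preliminaries and preliminary results.

The M-P subdifferential $\partial^\diamond f(\bar x)$ is the set of $\xi\in X^*$ with $\langle\xi,\cdot\rangle\le f^\diamond(\bar x;\cdot)$. For $g$ Lipschitz near $\bar x$, the Clarke generalized gradient $\partial^\circ g(\bar x)$ is defined in the same way from

$$g^\circ(\bar x;v):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{g(x+tv)-g(x)}{t};$$

see [6]. Clearly $g^\diamond(\bar x;\cdot)\le g^\circ(\bar x;\cdot)$. Gâteaux derivatives are required to be linear and continuous.

**DEFINITION 2.1** (tangency). *Functions $f$ and $g$ are tangent at $\bar x$ if $f(\bar x)=g(\bar x)$ and $(f-g)(\bar x+tv)=o(t)$ as $t\downarrow0$ for each $v\in X$.*

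Moving the affine part of $d$ into $g$ shows that (D) holds if and only if $f$ is tangent at $\bar x$ to a function that is Lipschitz near $\bar x$.

**DEFINITION 2.2** (M-P boundedness). *The function $f$ is M-P bounded at $\bar x$ with constant $L$ if $f^\diamond(\bar x;v)\le L\|v\|$ for all $v$, or equivalently if*

$$\limsup_{t\downarrow0}\frac{|f(\bar x+tu)-f(\bar x+tw)|}{t}\le L\|u-w\|\qquad\forall u,w\in X.\tag{1}$$

**PROPOSITION 2.1.**

(i) *Under* (F)*, the function $f^\diamond(\bar x;\cdot)$ is finite and sublinear.*

(ii) *Functions tangent at $\bar x$ have the same M-P derivative there. Hence* (D) *implies M-P boundedness.*

(iii) *Let $f,g$ be M-P bounded at $\bar x$ with $f(\bar x)=g(\bar x)$. If $(f-g)(\bar x+tv)=o(t)$ for a dense set of directions $v$, then $f$ and $g$ are tangent at $\bar x$.*

(iv) *If two Lipschitz functions on a finite-dimensional space are tangent at $0$, then their difference is $o(\|x\|)$.*

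*Proof.* Write $q=f^\diamond(0;\cdot)$. A change of variables gives positive homogeneity. Subadditivity follows by inserting $f(t(v'+w))$ into $f(t(v+v'+w))-f(tw)$. Then $0=q(0)\le q(v)+q(-v)$ shows that $q>-\infty$. This proves (i), and (ii) is immediate.

For (iii), (1) shows that $v\mapsto\limsup_{t\downarrow 0}|(f-g)(tv)|/t$ is Lipschitz, so it vanishes everywhere. For (iv), the difference quotients are equi-Lipschitz and tend to zero pointwise, hence uniformly on the unit sphere. □

**PROPOSITION 2.2.** *A Borel function satisfying* (F) *is M-P bounded at $\bar x$.*

*Proof.* Suppose not. Choose $v_n$ with $f^\diamond(0;v_n)>n\|v_n\|$, and vectors $w_n$ witnessing these inequalities. Let $Y$ be the closed span of all $v_n,w_n$, and let $q$ be the M-P derivative of $f|_Y$ at $0$. Then $q$ is finite, sublinear, and unbounded on the unit ball of $Y$.

The inequality $q(v)>c$ means that there are $w\in Y$ and a rational $r>c$ such that, for every $k$, some $t\in(0,1/k)$ satisfies $f(t(v+w))-f(tw)>rt$. Hence $\{q>c\}$ is analytic and has the Baire property [11, Theorem 21.6].

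The sets $C_n=\{v\in Y:q(v)\le n,\ q(-v)\le n\}$ cover $Y$, so one of them is nonmeager. By the theorem of Pettis [11, Theorem 9.9], $C_n-C_n$ is then a neighborhood of $0$. It is contained in $C_{2n}$, which is a contradiction. □

For the positive results it therefore suffices to treat M-P bounded functions that are *measurable on rays*, meaning that $t\mapsto f(\bar x+tw)$ is Lebesgue measurable on $(0,\infty)$ for each $w$.

## 3. Decomposition in separable spaces.

The limit in (1) is not uniform in $u$ and $w$. Measurability restores uniformity along a single ray.

**LEMMA 3.1.** *Let $f$ be M-P bounded at $0$ with constant $L$ and measurable on rays, with $f(0)=0$. Let $\|w\|=1$, $0<t_k\to0$, and $0\le a_k\to a$. Then $f(t_ka_kw)-f(t_kaw)=o(t_k)$.*

*Proof.* Put $\varphi(t)=f(tw)$. By (1), $|\varphi(t)|\le(L+1)t$ for small $t$, which settles the case $a=0$.

Let $a>0$, fix $\varepsilon\in(0,1)$, and set

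$$G_t=\{s\in[1,1+4\varepsilon]:|\varphi(ts)-\varphi(t)|\le(4L+1)\varepsilon t\}.$$

By (1), each $s\in[1,1+4\varepsilon]$ lies in $G_t$ for all small $t$. Dominated convergence gives $\delta>0$ such that $[1,1+4\varepsilon]\setminus G_t$ has measure less than $\varepsilon$ whenever $t<\delta$.

Let $t\le t'\le(1+\varepsilon)t$ and $t'<\delta$. The interval $[(1+\varepsilon)t,(1+4\varepsilon)t]$ has length $3\varepsilon t$. Its part outside $tG_t$ has measure less than $\varepsilon t$, and its part outside $t'G_{t'}$ has measure less than $\varepsilon t'\le2\varepsilon t$. So $tG_t$ and $t'G_{t'}$ intersect, and

$$|\varphi(t')-\varphi(t)|\le(4L+1)\varepsilon(t+t')\le3(4L+1)\varepsilon t.$$

For large $k$ this applies to the numbers $t_ka_k$ and $t_ka$, taken in increasing order. Since $\varepsilon$ is arbitrary, the lemma follows. □

**THEOREM 3.1** (exact decomposition). *Let $X$ be separable, and let $f$ be M-P bounded at $\bar x$ and measurable on rays. Then $f$ is tangent at $\bar x$ to a function $g:X\to R$ satisfying*

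$$g(x)-g(y)\le f^\diamond(\bar x;x-y)\qquad\forall x,y\in X.\tag{2}$$

*Moreover, $\partial^\circ g(\bar x)=\partial^\diamond f(\bar x)$.*

*Proof.* Write $q=f^\diamond(0;\cdot)\le L\|\cdot\|$. Being sublinear, $q$ is $L$-Lipschitz. Let $\{w_j\}$ be dense in the unit sphere, and let $R_n=\{tw_j:t\ge0,\ j\le n\}$.

We first show that for each $n$ there is $\delta_n>0$ such that

$$f(x)-f(y)\le q(x-y)+\tfrac1n\max\{\|x\|,\|y\|\}\tag{3}$$

for all $x,y\in R_n$ of norm at most $\delta_n$. Otherwise (3) fails for pairs $x_k,y_k\in R_n$ with $0<t_k:=\max\{\|x_k\|,\|y_k\|\}\to0$. Passing to a subsequence, we may write $x_k=t_ka_ku$ and $y_k=t_kb_kw$, where $u,w$ are fixed unit vectors, $a_k\to a$, and $b_k\to b$. By Lemma 3.1,

$$\limsup_k\frac{f(x_k)-f(y_k)}{t_k}\le q(au-bw)=\lim_k\frac{q(x_k-y_k)}{t_k},$$

a contradiction.

We may assume $\delta_{n+1}\le\delta_n/(n+1)$. Define

$$A_n=\{x\in R_n:\delta_{n+2}<\|x\|\le\delta_{n+1}\},\qquad A=\{0\}\cup\bigcup_nA_n.$$

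Put $\eta(0)=0$ and $\eta(x)=(2L+2)\|x\|/n$ on $A_n$. We claim that

$$f(x)-f(y)\le q(x-y)+\eta(x)+\eta(y)\qquad\forall x,y\in A.\tag{4}$$

Suppose $x,y$ are not both zero. Let $r\ge r'$ be their norms, and let $A_n$ contain the point of norm $r$. If the other point lies in $A_n\cup A_{n+1}\cup\{0\}$, then (4) follows from (3) with index $n+1$. Otherwise $r'\le\delta_{n+3}<r/n$. Applying (3) to the pairs $(x,0)$ and $(0,y)$ then gives

$$f(x)-f(y)\le q(x)+q(-y)+\frac rn+r'\le q(x-y)+\frac rn+(2L+1)r',$$

and (4) follows again.

Now use the extension formula of McShane [15]:

$$g(x)=\inf_{a\in A}\{f(a)+\eta(a)+q(x-a)\}.$$

By (4), $f-\eta\le g\le f+\eta$ on $A$; in particular $g(0)=0$. Subadditivity of $q$ shows that $g$ is finite and satisfies (2).

For each $j$, the point $tw_j$ lies in $A$ for small $t>0$, and $\eta(tw_j)=o(t)$. By Proposition 2.1(iii), $f$ and $g$ are tangent at $0$. Finally, (2) and Proposition 2.1(ii) give

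$$g^\circ(0;\cdot)\le q=g^\diamond(0;\cdot)\le g^\circ(0;\cdot),$$

so $\partial^\circ g(0)=\partial^\diamond f(0)$. □

*Remark* 3.1. Every $g$ that is Lipschitz near $\bar x$ and tangent to $f$ satisfies $\partial^\circ g(\bar x)\supseteq\partial^\diamond g(\bar x)=\partial^\diamond f(\bar x)$. Under the assumptions of Theorem 3.1, the M-P subdifferential is therefore the smallest Clarke gradient of a tangent Lipschitz function, and this minimum is attained.

*Example* 3.1 (measurability is needed). We adapt the Hamel basis counterexample to the uniform convergence theorem [4, 12]. Fix a basis of $R$ over the rationals, and let $\nu(u)$ be the number of basis elements in the expansion of $u$. For $u\ge1$ put $k(u)=\min\{u,\nu(u)\}/u$. Since $|\nu(u+s)-\nu(u)|\le\nu(s)$, we have $k(u+s)-k(u)\to0$ as $u\to\infty$, for each $s$.

Let $f(t)=t\,k(-\log t)$ for $0<t\le e^{-1}$, and let $f=0$ elsewhere. Then (1) holds at $0$ with $L=1$. If $f$ were tangent at $0$ to a function $g$ continuous near $0$, then $e^ug(e^{-u})-k(u)\to0$ as $u\to\infty$. This is impossible, because both $\{u:k(u)=1\}$ and $\{u:k(u)\le1/u\}$ are dense in $[1,\infty)$.

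## 4. Decomposition in nonseparable spaces.

Theorem 3.1 gives a Lipschitz tangent function on each finite-dimensional subspace. To join these functions we use a uniform version of linear regularity [3]. The finiteness requirement below is modeled on the Freese–Nation property of lattices [8].

**DEFINITION 4.1** (regular family). *A family $\mathcal E$ of finite-dimensional subspaces of $X$ is $\kappa$-regular if*

(R1) *its union is dense in $X$;*

(R2) *for each $E\in\mathcal E$, the set $\mathcal H(E)=\{E\cap F:F\in\mathcal E\}$ is finite;*

(R3) *for $E,F\in\mathcal E$, $a\in E$, and $b\in F$, some $z\in E\cap F$ satisfies $\|a-z\|+\|z-b\|\le\kappa\|a-b\|$.*

**THEOREM 4.1.** *Suppose $X$ has a $\kappa$-regular family. Let $f$ be M-P bounded at $\bar x$ with constant $L$ and measurable on rays. Then for every $M>L$, $f$ is tangent at $\bar x$ to a $\kappa M$-Lipschitz function on $X$.*

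*Proof.* For each finite-dimensional subspace $H$, Theorem 3.1 gives an $L$-Lipschitz function $g_H$ on $H$ that is tangent to $f|_H$ at $0$. If $H\subseteq E$ and $E$ is finite-dimensional, Proposition 2.1(iv) gives

$$g_H(z)-g_E(z)=o(\|z\|),\qquad z\in H.\tag{5}$$

For $E\in\mathcal E$ and $a\in E$, define

$$u_E(a)=\max_{H\in\mathcal H(E)}\ \sup_{z\in H}\{g_H(z)-M\|a-z\|\},$$

$$l_E(a)=\min_{H\in\mathcal H(E)}\ \inf_{z\in H}\{g_H(z)+M\|a-z\|\}.$$

Since $E\in\mathcal H(E)$, we have $l_E\le g_E\le u_E$.

In the supremum, a point $z$ with $\|z\|>2M\|a\|/(M-L)$ gives a smaller value than $z=0$, so such points can be discarded. For the remaining points,

$$g_H(z)-M\|a-z\|\le g_E(a)+|g_H(z)-g_E(z)|.$$

The infimum is treated symmetrically. By (5) and (R2),

$$u_E(a)-l_E(a)=o(\|a\|),\qquad a\in E,\tag{6}$$

and $u_E(0)=l_E(0)=0$.

Let $a\in E$ and $b\in F$, where $E,F\in\mathcal E$, and take $z$ from (R3). The space $H=E\cap F$ belongs to both $\mathcal H(E)$ and $\mathcal H(F)$. Hence

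$$l_F(b)\le g_H(z)+M\|b-z\|\le u_E(a)+\kappa M\|a-b\|.\tag{7}$$

Define

$$g(x)=\inf\{u_E(a)+\kappa M\|x-a\|:E\in\mathcal E,\ a\in E\}.$$

By (7), $l_F\le g\le u_F$ on each $F\in\mathcal E$. In particular $g$ is finite, and hence $\kappa M$-Lipschitz. By (6), $g-g_F=o(\|\cdot\|)$ on $F$, so $(f-g)(tv)=o(t)$ for every $v\in F$. The conclusion follows from (R1) and Proposition 2.1(iii). □

**PROPOSITION 4.1.** *Let $\mathcal P$ be a commuting family of finite rank projections of norm at most $\lambda$ whose ranges have dense union. Then these ranges form a $(1+2\lambda)$-regular family. Such a family $\mathcal P$ exists in every space with an unconditional basis and in every $L^p(\mu)$, $1\le p<\infty$. The space $\ell_p(\Gamma)$, $1\le p<\infty$, has a $2^{1-1/p}$-regular family.*

*Proof.* Let $E,F$ be the ranges of $P,P'\in\mathcal P$. Then $E\cap F$ is the range of the projection $P'|_E$ on $E$. Commuting projections on a finite-dimensional space are simultaneously diagonalizable and hence finite in number. This gives (R2).

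For $a\in E$ and $b\in F$, take $z=Pb=P'Pb\in E\cap F$. Then

$$a-z=P(a-b),\qquad z-b=(I-P)(a-b),\tag{8}$$

which gives (R3) with $\kappa=1+2\lambda$.

For an unconditional basis, use the projections onto finite sets of coordinates. In $\ell_p(\Gamma)$ the two vectors in (8) then have disjoint supports, so Hölder's inequality gives $\kappa=2^{1-1/p}$.

By Maharam's theorem [13, Chapter 5], $L^p(\mu)$ is isometric to an $\ell_p$-sum of spaces $L^p(\{0,1\}^{\Gamma_i})$ with the usual product measures, where $\Gamma_i$ may be empty. Use the projections that annihilate all but finitely many summands and act on each remaining summand as the conditional expectation onto finitely many coordinates. They commute, have norm at most one, and their ranges have dense union. □

The factor $2^{1-1/p}$ cannot be improved. In particular, (2) cannot always be achieved in a nonseparable Hilbert space.

*Example* 4.1 (optimal constant). Let $X=\ell_p(\Gamma)$, where $\Gamma$ is uncountable and $1\le p<\infty$. For $\gamma$ in an uncountable subset $\Gamma_0\subseteq\Gamma$, choose infinite sets $A_\gamma\subseteq\mathbb N$ with finite pairwise intersections. Following [1], put

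$$\phi_n(x)=\sup_{\gamma:\,n\in A_\gamma}x_\gamma^+-\sup_{\gamma:\,n\in A_\gamma}x_\gamma^-,$$

with $\sup\emptyset=0$. Each $\phi_n$ is positively homogeneous and $2$-Lipschitz, and $|\phi_n|\le\|\cdot\|$. Let $\theta_n(s)=(1-|s-2n^2|/n)^+$, and define $f(0)=0$ and

$$f(x)=\sum_n\theta_n(-\log\|x\|)\,\phi_n(x)\qquad(x\ne0).$$

The terms have disjoint supports, $|f|\le\|\cdot\|$, and $f$ is $3$-Lipschitz.

Let $u,w\ne0$ be finitely supported. For small $t$, at most one index $n$ contributes to $f(tu)$ and $f(tw)$. This index tends to infinity as $t\downarrow 0$, and the two values of $\theta_n$ differ by $O(1/n)$. For large $n$, $\phi_n$ is either zero or a coordinate functional on the span of $u$ and $w$. So (1) holds with $L=1$ for such $u,w$, and by density for all $u,w$.

Now let $g$ be tangent to $f$ at $0$, let $\varepsilon>0$, and put $r_n=e^{-2n^2}$. For $n\in A_\gamma$ we have $f(\pm r_ne_\gamma)=\pm r_n$. Hence there is $m$ such that uncountably many $\gamma$ satisfy

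$$\pm g(\pm r_ne_\gamma)\ge(1-\varepsilon)r_n\qquad\forall n\in A_\gamma,\ n\ge m.$$

There are arbitrarily large $n$ belonging to $A_\gamma\cap A_{\gamma'}$ for two distinct such indices. For these,

$$g(r_ne_\gamma)-g(-r_ne_{\gamma'})\ge2(1-\varepsilon)r_n,\qquad\|r_ne_\gamma+r_ne_{\gamma'}\|=2^{1/p}r_n.$$

So the Lipschitz constant of $g$ on every neighborhood of $0$ is at least $2^{1-1/p}$.

## 5. Spaces containing $\ell_\infty$.

If $g$ is Lipschitz near $0$ with $g(0)=0$ and $r_n\downarrow0$, the rescalings $g(r_nx)/r_n$ define a Lipschitz mapping into $\ell_\infty$. Tangency determines this mapping only modulo $c_0$. We therefore look for a Lipschitz mapping into $\ell_\infty/c_0$ that cannot be lifted. Recall that $\|Qy\|=\limsup_n|y_n|$.

**THEOREM 5.1** (a mapping without a lifting). *There is a $1$-Lipschitz mapping $\Phi:\ell_\infty\to\ell_\infty/c_0$ with $\|\Phi(x)\|\le1$ for all $x$ such that no uniformly continuous mapping $\phi$ from the cube $[0,1]^{\mathbb N}\subseteq\ell_\infty$ to $\ell_\infty$ satisfies $Q\phi=\Phi$ on that cube.*

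The proof uses interlacing tuples, an idea from [10, 18], with a tree of sets in place of the countable ordinals. The diagonal argument in Lemma 5.3(i) is modeled on a familiar argument for cofinal subsets of P-points; see [7].

We write $A\subseteq^*B$ if $A\setminus B$ is finite, and $A=^*B$ if both almost inclusions hold. We use two standard facts. Every infinite subset of $\mathbb N$ contains continuum many infinite sets with finite pairwise intersections; such a family is called almost disjoint. For every $\subseteq^*$-decreasing sequence of infinite sets, some infinite set is almost contained in every term.

Let $T$ be the set of all functions from countable ordinals to $R$. Its elements are called nodes, and $\sigma\le\tau$ means that $\tau$ extends $\sigma$. The node obtained by appending $z\in R$ to $\sigma$ is denoted by $\sigma z$. The union of a countable chain of nodes is again a node.

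**LEMMA 5.1.** *There are subsets $A_\sigma$ and $D_\sigma\subseteq U_\sigma$ of $\mathbb N$, $\sigma\in T$, with $A_\emptyset=\mathbb N$ and with $A_\sigma$ and $U_\sigma\setminus D_\sigma$ infinite, such that the following hold.*

(T1) *If $\sigma\le\tau$, then $A_\tau\subseteq^*A_\sigma$, $D_\sigma\subseteq^*D_\tau$, and $U_\tau\subseteq^*U_\sigma$.*

(T2) *$A_{\sigma z}\subseteq A_\sigma$. For $z\ne z'$, the set $A_{\sigma z}\cap A_{\sigma z'}$ is finite and $D_{\sigma z}\setminus U_{\sigma z'}$ is infinite.*

(T3) *For every $\sigma$ and every sequence of finite sets $F_m\subseteq\{n:n>m\}$, there is $z$ such that $A_{\sigma z}\cap F_m=\emptyset$ for infinitely many $m$.*

*Proof.* Index all sequences as in (T3) by the reals, as $(F^z_m)_m$. We proceed by recursion on the length of $\sigma$, starting with $A_\emptyset=U_\emptyset=\mathbb N$ and $D_\emptyset=\emptyset$.

Suppose the sets are defined at $\sigma$. Take an almost disjoint family $(B_z)_{z\in R}$ in $A_\sigma$. For each $z$ choose $b_1\le m_1<b_2\le m_2<\cdots$, with $b_i\in B_z$ and with $b_{i+1}$ larger than all elements of $F^z_{m_i}$. The set $A_{\sigma z}=\{b_1,b_2,\dots\}$ misses every $F^z_{m_i}$.

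Next take an almost disjoint family $(C_z)_{z\in R}$ in $U_\sigma\setminus D_\sigma$. Choose $C_z'\subseteq C_z$ with $C_z'$ and $C_z\setminus C_z'$ infinite, and put

$$D_{\sigma z}=D_\sigma\cup C'_z,\qquad U_{\sigma z}=D_\sigma\cup C_z.$$

This ensures (T2) and (T3) and preserves (T1).

If $\sigma$ has limit length, write it as the union of proper initial segments $\sigma_1\le\sigma_2\le\cdots$. Choose an infinite set $A_\sigma$ almost contained in every $A_{\sigma_j}$, and an infinite set $V$ almost contained in every $U_{\sigma_j}\setminus D_{\sigma_j}$. The set

$$W=\bigcup_j\,(D_{\sigma_j}\cap U_{\sigma_1}\cap\dots\cap U_{\sigma_j})$$

satisfies $D_{\sigma_j}\subseteq^*W\subseteq^*U_{\sigma_j}$ for all $j$. Put $D_\sigma=W\setminus V$ and $U_\sigma=W\cup V$. Then (T1) is preserved. □

For $\boldsymbol\tau=(\tau_1,\dots,\tau_k)\in T^k$, put

$$x_{\boldsymbol\tau}=\frac1k\sum_{i=1}^k1_{A_{\tau_i}}\in[0,1]^{\mathbb N}.$$

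We call $\boldsymbol\tau$ a *chain above* $\sigma$ if $\sigma\le\tau_1\le\dots\le\tau_k$.

**LEMMA 5.2.** *There is a $1$-Lipschitz mapping $\Phi:\ell_\infty\to\ell_\infty/c_0$ with $\|\Phi(x)\|\le1$ for all $x$ such that every chain $\boldsymbol\tau$ above a node $\sigma$ satisfies*

$$Q1_{D_\sigma}\le\Phi(x_{\boldsymbol\tau})\le Q1_{U_\sigma}.\tag{9}$$

*Proof.* By (T1) and (T2), incomparable nodes $\sigma,\tau$ have $A_\sigma\cap A_\tau$ finite. So for infinite $S\subseteq\mathbb N$, the set $\{\sigma:S\subseteq^*A_\sigma\}$ is linearly ordered. If it is countable, let $\sigma(S)$ be its union and put $h(S)=U_{\sigma(S)}$. If it is uncountable, or if $S$ is finite, put $h(S)=\emptyset$. By (T1),

$$S\subseteq^*S'\ \Longrightarrow\ h(S)\subseteq^*h(S').$$

By (T2), $A_\tau$ is not almost contained in any $A_{\tau z}$. Hence $S=^*A_\tau$ implies $\sigma(S)=\tau$ and $h(S)=U_\tau$.

For $x\in\ell_\infty$ and $s\in R$, let $H_x(s)=Q1_{h(\{n:\,x_n>s\})}$, and define the Choquet-type integral

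$$\Phi(x)=\int_0^1H_x(s)\,ds.$$

The integrand is nonincreasing in the order of $\ell_\infty/c_0$ and lies between $0$ and $Q1_{\mathbb N}$. Its upper and lower sums therefore differ in norm by at most the mesh. So the Riemann integral exists, and $\|\Phi(x)\|\le1$.

If $\|x-y\|\le\varepsilon$, then $H_x(s)\le H_y(s-\varepsilon)$, whence $\Phi(x)\le\Phi(y)+\varepsilon Q1_{\mathbb N}$. By symmetry, $\Phi$ is $1$-Lipschitz.

Finally, let $\boldsymbol\tau$ be a chain above $\sigma$. For $(i-1)/k<s<i/k$ we have $\{n:(x_{\boldsymbol\tau})_n>s\}=^*A_{\tau_i}$. Therefore $\Phi(x_{\boldsymbol\tau})=\frac1k\sum_iQ1_{U_{\tau_i}}$, and (9) follows from (T1). □

A *stem of length* $m\in\mathbb N$ is a pair $s=(m,B)$ with $B\subseteq\{1,\dots,m\}$. There are countably many stems. For $C\subseteq\mathbb N$, a node $\tau$ *fits* $(s,C)$ if

$$A_\tau\cap\{1,\dots,m\}=B,\qquad A_\tau\setminus\{1,\dots,m\}\subseteq C.$$

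**DEFINITION 5.1** (large sets). *A set $S\subseteq T$ is $s$-large above $\rho$ if, for every $\sigma\ge\rho$ and every $C$ with $A_\sigma\subseteq^*C$, some $\tau\in S$ with $\tau\ge\sigma$ fits $(s,C)$.*

*For $k\ge2$, $S\subseteq T^k$, and $\tau\in T$, let $S_\tau=\{\boldsymbol\tau'\in T^{k-1}:(\tau,\boldsymbol\tau')\in S\}$. The set $S$ is $(s_1,\dots,s_k)$-large above $\rho$ if*

$$\{\tau:S_\tau\text{ is }(s_2,\dots,s_k)\text{-large above some }\rho'\ge\tau\}$$

*is $s_1$-large above $\rho$.*

Largeness is preserved when $S$ is enlarged or $\rho$ is extended.

**LEMMA 5.3.** *Let $\rho\in T$ and $k\ge1$.*

(i) *If $T^k$ is covered by countably many sets $S^j$, then some $S^j$ is $\mathbf s$-large above some $\rho'\ge\rho$, for some $k$-tuple of stems $\mathbf s$.*

(ii) *If $S,S'\subseteq T^k$ are both $\mathbf s$-large above $\rho$, then there are chains $\boldsymbol\tau\in S$ and $\boldsymbol\tau'\in S'$ above $\rho$ with $\|x_{\boldsymbol\tau}-x_{\boldsymbol\tau'}\|\le1/k$.*

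*Proof.* (i) Let $k=1$ and suppose that the assertion fails. Index the cover by integers $j\ge1$, and list all pairs $(j,s)$ without repetition as $(j_i,s_i)$. We can successively choose nodes $\rho\le\sigma_1\le\sigma_2\le\cdots$ and sets $C_i$ with $A_{\sigma_i}\subseteq^*C_i$ such that

$$\text{no }\tau\in S^{j_i}\text{ with }\tau\ge\sigma_i\text{ fits }(s_i,C_i).\tag{10}$$

Let $\sigma$ be the union of the $\sigma_i$. Let $F_m$ consist of all $n>m$ that lie in $A_\sigma\setminus C_i$ for some $i$ such that $j_i\le m$ and $s_i$ has length $m$. There are finitely many such $i$, and each $A_\sigma\setminus C_i$ is finite. So $F_m$ is finite.

By (T3), there is $\tau=\sigma z$ with $A_\tau\cap F_m=\emptyset$ for infinitely many $m$. Let $\tau\in S^j$, and choose such an $m\ge j$. Take $i$ with $j_i=j$ and $s_i=(m,A_\tau\cap\{1,\dots,m\})$. Since $A_\tau\subseteq A_\sigma\setminus F_m$, the node $\tau$ fits $(s_i,C_i)$. This contradicts (10).

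For $k\ge2$ we use induction. For each $\tau$ there are $j$ and $\mathbf s'=(s_2,\dots,s_k)$ such that $S^j_\tau$ is $\mathbf s'$-large above some extension of $\tau$. Grouping the nodes $\tau$ according to the pair $(j,\mathbf s')$ gives a countable cover of $T$. The case $k=1$, applied to this cover, gives the result.

(ii) Using Definition 5.1 alternately for $S$ and $S'$, choose nodes

$$\rho\le\tau_1\le\rho_1\le\tau_1'\le\rho_1'\le\tau_2\le\dots\le\tau_k\le\rho_k\le\tau_k'$$

with the following properties.

- For $i<k$, the section of $S$ at $(\tau_1,\dots,\tau_i)$ is $(s_{i+1},\dots,s_k)$-large above $\rho_i$. The section of $S'$ at $(\tau'_1,\dots,\tau'_i)$ has the same property above $\rho_i'$.
- $\boldsymbol\tau\in S$, $\boldsymbol\tau'\in S'$, and $\rho_k=\tau_k$.
- Each of $\tau_i,\tau_i'$ fits $(s_i,C)$, where $C$ is the intersection of all the sets $A_{\tau_l},A_{\tau'_l}$ chosen before it. At the first step $C=\mathbb N$.

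Each choice is possible because, by (T1), the last node $\sigma$ chosen so far satisfies $A_\sigma\subseteq^*C$.

Fix $n$, and let $I$ be the set of $i$ for which $s_i$ has length less than $n$. For $i\notin I$ we have $1_{A_{\tau_i}}(n)=1_{A_{\tau'_i}}(n)$. The numbers $1_{A_{\tau_i}}(n),1_{A_{\tau'_i}}(n)$ with $i\in I$, listed in the order of choice, form a nonincreasing sequence of zeros and ones. Their alternating sum is therefore $0$ or $1$. This sum equals $k(x_{\boldsymbol\tau}-x_{\boldsymbol\tau'})_n$, which proves (ii). □

*Proof of Theorem* 5.1. Take $\Phi$ from Lemma 5.2, and suppose that $\phi=(\phi_n)$ is a uniformly continuous lifting on the cube. Fix $k$ such that $\|x-y\|\le1/k$ implies $\|\phi(x)-\phi(y)\|<1/3$. Put

$$Z_n^+=\{\boldsymbol\tau\in T^k:\phi_n(x_{\boldsymbol\tau})\ge2/3\},\qquad Z_n^-=\{\boldsymbol\tau\in T^k:\phi_n(x_{\boldsymbol\tau})\le1/3\}.$$

By Lemma 5.3(ii),

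$$Z_n^+\text{ and }Z_n^-\text{ are never both }\mathbf s\text{-large above the same node.}\tag{11}$$

List the countably many pairs $(n,\mathbf s)$ and construct an increasing sequence of nodes. At the step belonging to $(n,\mathbf s)$, pass to an extension above which $Z_n^+$ is $\mathbf s$-large, if there is one. The union $\rho$ of this sequence has the following property:

$$\text{if }Z_n^+\text{ is }\mathbf s\text{-large above some }\rho'\ge\rho,\text{ then it is }\mathbf s\text{-large above }\rho.\tag{12}$$

Fix $z\in R$. For $j\ge1$ let

$$S^j(z)=\bigcap_{n\ge j,\ n\in D_{\rho z}}Z_n^+\ \cap\bigcap_{n\ge j,\ n\notin U_{\rho z}}Z_n^-,$$

and let $S^0(z)$ consist of the $k$-tuples that are not chains above $\rho z$. By (9) and $Q\phi=\Phi$, these sets cover $T^k$. By Lemma 5.3(i), some $S^{j_z}(z)$ is $\mathbf s_z$-large above some node $\rho_z\ge\rho z$. By Lemma 5.3(ii), this set contains a chain above $\rho z$, so $j_z\ge1$.

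Since $R$ is uncountable, there are $z\ne z'$ with $j_z=j_{z'}=:j$ and $\mathbf s_z=\mathbf s_{z'}=:\mathbf s$. By (T2), choose $n\ge j$ in $D_{\rho z}\setminus U_{\rho z'}$.

Then $Z_n^+\supseteq S^j(z)$ is $\mathbf s$-large above $\rho_z$. By (12) it is $\mathbf s$-large above $\rho$, and hence above $\rho_{z'}$. But $Z_n^-\supseteq S^j(z')$ is also $\mathbf s$-large above $\rho_{z'}$. This contradicts (11). □

We now place the coordinates of a continuous lifting of $\Phi$ at successive scales around the origin.

**THEOREM 5.2** (failure of the decomposition). *Suppose $X$ contains an isomorphic copy of $\ell_\infty$. Then there is a continuous function $f:X\to R$, locally Lipschitz on $X\setminus\{0\}$ and M-P bounded at $0$, that does not satisfy* (D) *at $0$.*

*Proof.* Let $J:\ell_\infty\to X$ be an isomorphic embedding with $\|J\|\le1$. Applying the Hahn–Banach theorem to each coordinate gives a bounded operator $\Pi:X\to\ell_\infty$ with $\Pi J=I$. Fix $e\in X$ with $\|e\|=4$, and put

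$$\Psi(x)=\min\{1,(2-\|x-e\|)^+\}\,\Phi(\Pi(x-e)).$$

This mapping is Lipschitz with constant $\Lambda=1+\|\Pi\|$, has norm at most one, and vanishes unless $2<\|x\|<6$. For $y\in[0,1]^{\mathbb N}$ it satisfies $\Psi(e+Jy)=\Phi(y)$.

By the Bartle–Graves theorem [2], a bounded linear surjection between Banach spaces has a continuous right inverse. Let $b$ be one for $Q$. Truncating the coordinates of $b(\xi)$ to $[-\|\xi\|,\|\xi\|]$ preserves continuity and changes $b(\xi)$ by an element of $c_0$. We may therefore assume $\|b(\xi)\|\le\|\xi\|$. Put $\psi=(\psi_n)=b\circ\Psi$ and $r_n=4^{-n}$, and define

$$f(x)=\sum_{n=1}^\infty r_n\psi_n(x/r_n).$$

The $n$th term vanishes outside the annulus $2r_n<\|x\|<6r_n$, and these annuli are disjoint. Also $|f(x)|\le\|x\|/2$. Hence $f$ is continuous.

To verify (1), fix $u,w\in X$ and put $y(s)=(\psi(su)-\psi(sw))/s$ for $s>0$. Then

$$\frac{f(tu)-f(tw)}{t}=\sum_ny_n(t/r_n).$$

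At most two terms of this sum are nonzero. For these terms, $t/r_n$ lies in a compact set $K\subseteq(0,\infty)$ depending only on $u$ and $w$, so their indices tend to infinity as $t\downarrow0$. The set $y(K)$ is norm compact in $\ell_\infty$, and $\|Qy(s)\|\le\Lambda\|u-w\|$ for all $s$. A finite net in $y(K)$ now gives

$$\limsup_{n\to\infty}\ \sup_{s\in K}|y_n(s)|\le\Lambda\|u-w\|.$$

Thus (1) holds with $L=2\Lambda$.

Suppose $f$ is tangent at $0$ to a function $g$ that is Lipschitz near $0$. For a sufficiently large $n_0$ and $y\in[0,1]^{\mathbb N}$, put

$$\phi_n(y)=\frac{g(r_n(e+Jy))}{r_n}\quad(n\ge n_0),\qquad\phi_n(y)=0\quad(n<n_0).$$

Since $g(0)=0$, $\phi=(\phi_n)$ is a Lipschitz mapping from the cube into $\ell_\infty$. The point $x=e+Jy$ satisfies $3\le\|x\|\le5$, so $f(r_nx)=r_n\psi_n(x)$. Tangency gives $\phi_n(y)-\psi_n(x)\to0$. Hence $Q\phi(y)=\Psi(x)=\Phi(y)$, contrary to Theorem 5.1.

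Finally, a locally Lipschitz partition of unity on $X\setminus\{0\}$ gives a locally Lipschitz function $\tilde f$ there with $|\tilde f(x)-f(x)|\le\|x\|^2$. Set $\tilde f(0)=0$. Then $\tilde f$ is continuous and tangent to $f$ at $0$, so it has all the stated properties. □

## 6. Applications.

Say that $X$ has the *decomposition property* if (F) implies (D) for all Borel functions on $X$. Theorem 1.1 decides this property for two classes of spaces used in optimal control.

By a *Banach function space over Lebesgue measure* we mean a Banach space $X$ of equivalence classes of measurable functions on a measurable subset of $R^m$ with the following property: if $x\in X$, $y$ is measurable, and $|y|\le|x|$ almost everywhere, then $y\in X$ and $\|y\|\le\|x\|$. Orlicz spaces are examples.

**COROLLARY 6.1.**

(i) *An infinite-dimensional space $L^p(\mu)$, $1\le p\le\infty$, has the decomposition property if and only if $p<\infty$.*

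(ii) *A Banach function space over Lebesgue measure has the decomposition property if and only if it is separable.*

*Proof.* An infinite-dimensional $L^\infty(\mu)$ contains $\ell_\infty$, so (i) follows from Theorem 1.1.

For (ii), it suffices to show that a Banach function space $X$ not containing $\ell_\infty$ is separable. Such a space is a $\sigma$-complete Banach lattice, so by [14, Proposition 1.a.7] its norm is $\sigma$-order continuous. Dominated almost everywhere convergence therefore implies norm convergence. Take $w\in X$ with maximal support. The products of $w$ with rational-valued step functions on dyadic cubes then form a countable dense subset of $X$. □

We close by returning to the mixed assumption of [20]. Let $I$ and $J$ partition $\{1,\dots,m\}$, and consider

$$\text{(P)}\qquad\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0\ \ (i\in I),\qquad f_j(x)=0\ \ (j\in J).$$

Let $I(\bar x)$ denote the set of inequality constraints active at a feasible point $\bar x$. The KKT condition of [20] requires $\alpha_i,\beta_j,\gamma_j\ge0$ such that

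$$0\in\partial^\diamond f_0(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\partial^\diamond f_i(\bar x)+\sum_{j\in J}\big(\beta_j\partial^\diamond f_j(\bar x)-\gamma_j\partial^\diamond f_j(\bar x)\big).\tag{13}$$

**COROLLARY 6.2** (reduction to the mixed assumption). *Let $X$ have the decomposition property, and let $\bar x$ be a local optimal solution of* (P)*. Suppose each $f_i$ is Borel and satisfies* (F) *at $\bar x$. Then there is a problem on $X\times R^{m+1}$ such that*

(i) *$(\bar x,0)$ is a local optimal solution;*

(ii) *each function of the problem is either Lipschitz near $(\bar x,0)$ or Gâteaux differentiable at $(\bar x,0)$;*

(iii) *its KKT condition at $(\bar x,0)$ is equivalent to* (13)*.*

*Proof.* Write $f_i=g_i+d_i$, where $g_i$ is Lipschitz near $\bar x$ and tangent to $f_i$ there. In (P), replace $f_i(x)$ by $g_i(x)+y_i$, and add the constraints $d_i(x)-y_i=0$ for $i=0,\dots,m$. Eliminating $y$ gives back (P), which proves (i). Assertion (ii) is clear.

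At $(\bar x,0)$, the M-P subdifferential of $g_i(x)+y_i$ is $\partial^\diamond f_i(\bar x)\times\{e_i\}$, and the derivative of $d_i(x)-y_i$ is $(0,-e_i)$. The $x$-component of the new KKT condition is therefore (13). The $y$-component can always be satisfied by choosing the multipliers of the added equations. □

Thus, in the spaces of Theorem 1.1(1) and (2), a multiplier rule proved under the mixed assumption applies to all Borel data with finite M-P derivative, provided that its remaining hypotheses hold for the enlarged problem. Theorem 5.2 shows that in $L^\infty[0,1]$ the splitting on which this reduction rests need not exist.
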